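# Two-Variable Linear Inequalities That Are Far from Satisfiable Have Unsatisfiable Subsystems of Sublinear Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a system of linear inequalities in $n$ variables, with at most two variables per inequality, in which the inequalities on any $k$ variables can be satisfied together. We prove that some point satisfies all the one-variable inequalities and all but a fraction $O((\log(n/k)+\log\log n)/\log n)$ of the others. The bound does not depend on the coefficients or on the number of inequalities. It also holds when the inequalities are weighted, and in that setting it is optimal up to a constant factor for $k\le n/\log n$. Consequently, if every point violates a fraction $\varepsilon$ of the inequalities, then $O(n^{1-\varepsilon/40}\log n)$ variables already carry a contradiction. With three variables per inequality a linear number may be needed. The result extends Valiant's depth reduction for acyclic graphs to systems with arbitrary loops.

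**Keywords:** linear inequalities, hidden inequality, local satisfiability, negative cycle, depth reduction.

## 1 INTRODUCTION

This paper determines how far from satisfiable a system of two-variable inequalities can be when it contains no short contradiction. The first section of this chapter states the results and compares them with earlier work. The second describes the graph of a system and the plan of the proof, and the third fixes some conventions.

### 1.1 Local and Global Satisfiability

Let LI($r$) denote the class of finite systems of linear inequalities with at most $r$ variables per inequality. Shostak [S] showed that the satisfiability of an LI(2) system is governed by the paths and loops of a graph. Aspvall and Shiloach [AS] turned this into a polynomial time algorithm. They guess a value for a variable and push it through the graph for $n$ stages, which exposes the one-variable *hidden inequalities* of the loops.

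All $n$ stages may be needed, since the only contradiction may be a loop through every variable. Such a system, however, can be repaired by dropping one inequality. This raises a question. *If the short paths and loops reveal no contradiction, must the system be nearly satisfiable?*

For a set $W$ of variables, let $S[W]$ consist of the inequalities of $S$ whose variables all lie in $W$. We call $S$ *$k$-satisfiable* if $S[W]$ is satisfiable whenever $|W|\le k$. We call a point *proper* if it satisfies all the one-variable inequalities of $S$.

**Theorem 1.** *Let $S$ be a $k$-satisfiable LI(2) system in $n\ge4$ variables, where $1\le k\le n$. There is a probability distribution on proper points under which each inequality of $S$ is violated with probability at most*

$$40\,\frac{\log(n/k)+\log\log n}{\log n}. \tag{1}$$

*Hence, for any nonnegative weights on the inequalities, some proper point violates at most this fraction of the total weight.*

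**Corollary 1.** *Let $S$ be an LI(2) system in $n\ge4$ variables. If every proper point violates at least a fraction $\varepsilon>0$ of its inequalities, then $S$ has an unsatisfiable subsystem on at most $1+n^{1-\varepsilon/40}\log n$ variables.*

**Corollary 2.** *Suppose a directed graph with $n\ge4$ vertices and real arc lengths has no negative cycle of at most $k$ arcs, where $1\le k\le n$. Then all its negative cycles can be destroyed by deleting at most the fraction (1) of its arcs.*

In chapter 4 we give weighted systems for which the fraction $\log(n/k)/(2\log n)$ is unavoidable. We also show that the theorem fails for LI(3), and for increasing nonlinear constraints on two variables. In both cases a quarter of the constraints may have to be violated although $k$ is linear in $n$. Thus LI(2) and LI(3) differ here unconditionally.

The closest earlier result is the depth reduction lemma of Valiant [V], which builds on work of Erdős, Graham and Szemerédi [EGS]. It says that the depth of an acyclic graph on $n$ vertices can be reduced below $k$ by deleting a fraction $O(\log(2n/k)/\log n)$ of the arcs. Apart from the $\log\log n$ term, this is Theorem 1 for the system with $1\le x_v\le k$ for each vertex and $x_v\ge x_u+1$ for each arc from $u$ to $v$. Graphs that resist depth reduction were constructed in [EGS, Sc]. Valiant's argument needs a topological numbering, which a general system does not have. To our knowledge no $o(n)$ bound was known in Corollary 1, even for inequalities of the form $x-y\le c$.

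Other local-to-global results concern different regimes. Feasibility of a general linear system can be tested from $O(n/\varepsilon)$ sampled inequalities [ES]. Over a fixed finite domain, satisfiability has constant-size testers for dense instances [BS], and sublinear testers for bounded-width problems of bounded degree [Y]. The no-dimensional Helly theorems in [I] bound the size of the violations, whereas we bound their number.

### 1.2 Outline of the Proof

We use a directed form of Shostak's graph. A *literal* is a variable or its negative. The graph $D(S)$ has the $N=2n$ literals as its vertices. Each two-variable inequality can be written as $\alpha p+\beta q\le\gamma$, with literals $p,q$ and $\alpha,\beta>0$. It contributes two arcs:

- an arc from $p$ to $-q$, labelled with the map $t\mapsto(\alpha t-\gamma)/\beta$;
- an arc from $q$ to $-p$, labelled with the map $t\mapsto(\beta t-\gamma)/\alpha$.

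Thus an arc $e$ from $u$ to $v$ carries a strictly increasing affine map $f_e$, and its inequality is equivalent to $f_e(u)\le v$. For a walk $P$, let $f_P$ be the composition of the maps along $P$.

A *vector* $y$ gives each literal $v$ a real number $y_v$. We do not require $y_{-v}=-y_v$. The vector *satisfies* an arc $e$ from $u$ to $v$ if $f_e(y_u)\le y_v$. The following device is standard [ERW].

**Lemma 1.** *Suppose each $y_v$ is a value that the one-variable inequalities allow for the literal $v$. Give each variable $x$ the value $(y_x-y_{-x})/2$. The resulting point is proper, and it satisfies every inequality whose two arcs are satisfied by $y$.*

*Proof.* Both $y_x$ and $-y_{-x}$ lie in the interval allowed for $x$, and so does their mean. The two arcs of an inequality give $\alpha y_p-\beta y_{-q}\le\gamma$ and $\beta y_q-\alpha y_{-p}\le\gamma$. The mean of these is the required inequality. □

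We therefore look for a vector that satisfies most arcs. The construction has four parts.

1. The hidden inequalities of the short loops define a box. Inside it no short loop increases a value.
2. A fixed point argument supplies a guess for every literal at once, such that pushing any one guess contradicts only a few of the others.
3. We push all the guesses together and keep the narrow *strip* between two stages. After a few arcs are discarded, every simple loop that matters in the strip is short.
4. The strip then carries an increasing family of partial solutions, indexed by time. We stop each vertex at a time of its own. A first sweep through the family orders the vertices, and this order takes the place of the topological numbering in Valiant's argument.

The first three parts occupy chapter 2, and the fourth occupies chapter 3. In chapter 4 we choose the parameters and prove the lower bounds.

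### 1.3 Conventions

Coefficients are real, and every inequality has at least one nonzero coefficient. We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $\operatorname{med}$ for the median of three numbers. Vectors are compared coordinatewise. The length of a walk is its number of arcs, and the empty walk carries the identity map. A *loop* is a nonempty closed walk. It is *simple* if no vertex repeats apart from its two ends.

From here through section 4.1, $S$ is a $k$-satisfiable LI(2) system. There are only finitely many sets $W$, so we may add the bounds $-M\le x\le M$ for all variables, with $M$ large, and keep $S$ $k$-satisfiable. We assume this has been done.

Besides Brouwer's fixed point theorem we need one result from graph theory.

**Theorem 2 [CS].** *A nonempty directed graph with at most $N$ vertices, each having at least $d\ge1$ distinct out-neighbours, contains a directed cycle of length at most $2N/(d+1)$.*

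## 2 REMOVING THE LONG LOOPS

The hypothesis on $S$ controls only the short loops. In this chapter we pass to a subgraph, and a range of values, in which no simple loop increases a value. Throughout the chapter $k\ge3$ and $\ell=\lfloor k/3\rfloor$.

### 2.1 Hidden Inequalities of Short Loops

A loop $C$ at $v$ has the hidden inequality $f_C(v)\le v$. Since $f_C$ is affine, this is a lower bound on $v$, an upper bound on $v$, a tautology or a contradiction. If $C$ has length at most $\ell$, the last case is excluded by $k$-satisfiability.

Collect the bounds on $v$ given by the loops at $v$ of length at most $\ell$ and by the one-variable inequalities. Let $low_v$ be the largest lower bound and $high_v$ the smallest upper bound. These numbers are finite. They are truncated counterparts of $xlow$ and $xhigh$ in [AS].

**Lemma 2.**

(a) *If $C$ is a loop at $v$ of length at most $\ell$ and $low_v\le t\le high_v$, then $f_C(t)\le t$.*

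(b) *If $P$ is a walk from $u$ to $v$ of length at most $\ell$, then $f_P(low_u)\le high_v$.*

*Proof.* Part (a) holds by definition. For (b), the bound $u\ge low_u$ follows from inequalities on at most $\ell$ variables, one of which is the variable of $u$. The same is true of $v\le high_v$. Together with the variables on $P$ this makes a set $W$ of at most $3\ell\le k$ variables. At a solution of $S[W]$ we have $f_P(low_u)\le f_P(u)\le v\le high_v$. □

For general increasing maps, the untruncated form of these two conditions characterizes exact solvability [G]. From now on we use the $k$-satisfiability of $S$ only through Lemma 2.

### 2.2 Finding Quiet Guesses

Let $F^r_{wv}(t)$ be the maximum of $f_P(t)$ over the walks $P$ from $w$ to $v$ of length at most $r$, or $-\infty$ if there are none. This is the bound that reaches $v$ when the guess $t$ for $w$ is pushed for $r$ stages. When finite, $F^r_{wv}$ is a continuous increasing bijection of the real line.

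**Lemma 3.** *Let $H$ be a positive integer with $4NH\le\ell^2$. There is a vector $z\ge low$ such that*

(a) *$F^H_{wv}(z_w)\le high_v$ for all $w$ and $v$;*

(b) *for each $w$, fewer than $\ell$ vertices $v$ have $F^H_{wv}(z_w)>z_v$.*

*Proof.* Write $F_{wv}$ for $F^H_{wv}$, and consider only the pairs for which it is finite. Put $top_w=\min_v F_{wv}^{-1}(high_v)$. Then $top\le high$, and (a) holds for every $z\le top$. Since $\ell\le N$, we have $H\le\ell/4$. Lemma 2(b) therefore gives

$$f_P(low_u)\le top_v\quad\text{for every walk $P$ from $u$ to $v$ of length at most }\ell/2. \tag{2}$$

In particular $low\le top$.

Fix $\delta>0$. Let $G_w(z)$ be the $\ell$-th smallest of the numbers $F_{wv}^{-1}(z_v+\delta)$ as $v$ varies, or $+\infty$ if there are fewer than $\ell$ of them. By Brouwer's theorem there is a vector $z$ with

$$z_w=\operatorname{med}(low_w,\,G_w(z),\,top_w)\quad\text{for all }w.$$

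Form an auxiliary graph $A$ with an arc from $w$ to $v$ whenever $F_{wv}(z_w)\ge z_v+\delta$. A walk of length $i\ge1$ from $w$ to $v$ in $A$ yields a walk $P$ in $D(S)$ of length at most $iH$ with $f_P(z_w)>z_v$. By Lemma 2(a), $A$ has no cycle of length at most $4N/\ell$. Also, a vertex $w$ with $z_w\ge G_w(z)$ has at least $\ell$ out-neighbours in $A$. This applies to every $w$ with $z_w<top_w$.

We claim that $z_w\le G_w(z)$ for all $w$. Suppose that $z_w>G_w(z)$. Then $z_w=low_w$, and $w$ has at least $\ell$ out-neighbours. Let $B_i$ be the set of vertices at distance at most $i$ from $w$ in $A$. As there are only $N$ vertices, some $i$ with $0\le i\le2N/\ell$ has $|B_{i+1}\setminus B_i|<\ell/2$.

Every $v\ne w$ in $B_i$ has $z_v<f_P(low_w)$ for a walk $P$ from $w$ to $v$ of length at most $iH\le\ell/2$. By (2), $z_v<top_v$. Hence each vertex of $B_i$ has at least $\ell$ out-neighbours, and more than $\ell/2$ of them lie in $B_i$. Theorem 2 now gives a cycle of length at most $4N/\ell$ in $A$. This contradiction proves the claim.

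By the claim, for each $w$ fewer than $\ell$ vertices $v$ have $F_{wv}(z_w)>z_v+\delta$. Let $\delta$ tend to zero along a sequence for which the vectors $z$ converge. A strict inequality $F_{wv}(z_w)>z_v$ at the limit eventually holds with margin greater than $\delta$. Thus the limit satisfies (b). □

### 2.3 Choosing a Strip

Let $D'$ be a subgraph of $D(S)$ on the same vertices. A *strip of height $h$* for $D'$ is a sequence of vectors $c^0\le c^1\le\dots\le c^h$ with two properties:

$$f_e(c^j_u)\le c^{j+1}_v\quad\text{for each arc $e$ of $D'$ from $u$ to $v$ and each }j<h, \tag{3}$$

$$f_C(t)\le t\quad\text{for each simple loop $C$ of $D'$ at $v$ and each }t\in[c^0_v,c^h_v]. \tag{4}$$

Note that (4) puts no limit on the length of $C$.

The next procedure labels each vertex by the least random rank among the guesses that can raise it. Labels of this kind are familiar from Cohen's estimates of reachability sets [C] and from the random partitions of [CKR].

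**Procedure 1** (*The Strip*). The input consists of positive integers $h$ and $Q$ such that $H=2Qh$ satisfies $4NH\le\ell^2$, and the vector $z$ of Lemma 3 for this $H$. The output is a subgraph $D'$, vectors $c^0,\dots,c^h$, and a set of discarded arcs.

Step 1. [Push all guesses.] For $0\le j\le H$ let $a^j_v=\max_w F^j_{wv}(z_w)$.

Step 2. [Label the vertices.] For $0\le i\le Q$ let

$$U^i_v=\{\,w : F^{H-i}_{wv}(z_w)>a^{ih}_v\,\}.$$

Rank the vertices by a uniformly random permutation. Let $\rho^i_v$ be the least rank in $U^i_v$, or $\infty$ if this set is empty.

Step 3. [Choose the stages.] Independently choose $i$ uniformly from $\{0,\dots,Q-1\}$. Put $c^j=a^{ih+j}$ for $0\le j\le h$.

Step 4. [Sort the arcs.] Call an arc $e$ from $u$ to $v$ *live* if $f_e(c^h_u)>c^0_v$. Discard a live arc if its tail $u$ has $\rho^{i+1}_u\ne\rho^i_u$. Let $D'$ consist of the remaining live arcs. □

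**Lemma 4.** *The output of Procedure 1 has the following properties.*

(a) *The vectors $c^0,\dots,c^h$ lie between $low$ and $high$ and form a strip for $D'$.*

(b) *Every vector between $c^0$ and $c^h$ satisfies all arcs that are not live.*

(c) *Each arc is discarded with probability at most $(1+\ln N)/Q$.*

*Proof.* Part (b) is immediate from the definition of a live arc.

For (a), Lemma 3 gives $low\le z=a^0\le a^1\le\dots\le a^H\le high$. Extending a walk by an arc $e$ from $u$ to $v$ shows that $f_e(a^j_u)\le a^{j+1}_v$, which gives (3).

To prove (4), consider a live arc $e$ from $u$ to $v$. If $w\in U^{i+1}_u$, then

$$F^{H-i}_{wv}(z_w)\ge f_e\big(F^{H-i-1}_{wu}(z_w)\big)>f_e\big(a_u^{(i+1)h}\big)>a_v^{ih}.$$

Thus $U^{i+1}_u\subseteq U^i_v$, and so $\rho^i_v\le\rho^{i+1}_u$. Moreover $(i+1)h+1\le H-i$, so $a^{H-i}_v\ge f_e(a_u^{(i+1)h})>a^{ih}_v$. Hence $U^i_v$ is not empty.

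Every arc of $D'$ therefore has $\rho^i_v\le\rho^i_u$ and $\rho^i_v<\infty$. Along a simple loop of $D'$ the label $\rho^i$ must be a finite constant, say the rank of $w$. Each vertex $v$ of the loop then has $F^H_{wv}(z_w)>a^{ih}_v\ge z_v$. By Lemma 3(b) the loop has length less than $\ell$, and Lemma 2(a) gives (4).

For (c), fix $u$ and let $s_i=|U^i_u|$. The sets $U^i_u$ decrease as $i$ grows. For a fixed $i$, the probability that $\rho^{i+1}_u\ne\rho^i_u$ is zero if $s_i=0$, and otherwise it is

$$\frac{s_i-s_{i+1}}{s_i}\le\sum_{s_{i+1}<r\le s_i}\frac1r .$$

The sum over $i$ is at most $1+\ln N$, and each $i$ is chosen with probability $1/Q$. □

## 3 CONSTRUCTING A NEAR-SOLUTION

A strip need not contain a vector satisfying all of $D'$, because a long path can climb out of it. In the first section we reduce the search for a good vector to a scheduling problem in which the maps $f_e$ no longer appear. In the second we solve that problem.

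### 3.1 From Values to Times

A *timetable of height $h$* gives each vertex $v$ real numbers $T_v(0)\le\dots\le T_v(h)$. We think of $T_v(j)$ as the time at which $v$ reaches level $j$. A *schedule* gives each vertex a stopping time $\theta_v\in[T_v(1),T_v(h-1)]$. The ordered pair $(u,v)$ is *safe* if

$$\theta_u\le\theta_v,\qquad\text{or}\qquad\theta_u\le T_u(j)\ \text{ and }\ \theta_v\ge T_v(j')\ \text{ for some }j<j'. \tag{5}$$

Informally, $u$ stops no later than $v$, or it stops at a lower level.

**Lemma 5.** *Let $c^0,\dots,c^h$ be a strip for $D'$, with $h\ge2$. There is a timetable of height $h$ with the following property. For every schedule, some vector $y$ between $c^0$ and $c^h$ satisfies each arc of $D'$ from $u$ to $v$ for which $(u,v)$ is safe.*

*Proof.* A *state* is a pair $(v,t)$ with $c^0_v<t\le c^h_v$. A *move* leads from a state $(u,s)$ to a state $(v,t)$ if $D'$ has an arc $e$ from $u$ to $v$ with $t\le f_e(s)$.

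We first show that if a sequence of moves leads from $(v,s)$ to $(v,t)$, then $t\le s$. We use induction on its length, the empty sequence being trivial. If the sequence follows a simple loop $C$, then $t\le f_C(s)\le s$ by (4). Otherwise it contains a shorter nonempty segment from some state $(w,r)$ to a state $(w,r')$, and $r'\le r$ by induction. Every move from $(w,r')$ is also possible from $(w,r)$. Removing the segment thus leaves a shorter sequence from $(v,s)$ to a state $(v,t')$ with $t'\ge t$, and induction gives $t'\le s$.

For $s\in[c^0_u,c^h_u]$, let $R(u,s)$ be the set of states reachable in zero or more moves from the states $(u,s')$ with $s'\le s$. At each vertex $v$ these states form an initial segment of $(c^0_v,c^h_v]$. Let $\tau_u(s)$ be the total length of these segments.

The set $R(u,s)$ grows with $s$, and by the preceding argument its segment at $u$ is exactly $(c^0_u,s]$. Hence $\tau_u$ is strictly increasing, with $\tau_u(c^0_u)=0$. If a move leads from $(u,s)$ to $(v,t)$, then $R(v,t)\subseteq R(u,s)$, so $\tau_v(t)\le\tau_u(s)$. Define

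$$T_v(j)=\tau_v(c^j_v),\qquad Y_v(\theta)=\sup\{\,t\in[c^0_v,c^h_v]:\tau_v(t)\le\theta\,\}\quad(\theta\ge0).$$

Each $Y_v$ is nondecreasing, and $Y_v(T_v(j))=c^j_v$. Given a schedule, put $y_v=Y_v(\theta_v)$. Then $c^1\le y\le c^{h-1}$.

Let $e$ be an arc of $D'$ from $u$ to $v$, with $(u,v)$ safe. If the second alternative of (5) holds, then $f_e(y_u)\le f_e(c^j_u)\le c^{j+1}_v\le y_v$.

Suppose instead that $\theta_u\le\theta_v$. If $y_u=c^0_u$, then $f_e(y_u)\le c^1_v\le y_v$. Otherwise take any $s$ with $c^0_u<s<y_u$, and put $t=f_e(s)$. By (3), $t\le c^h_v$. Either $t\le c^0_v$, or $(v,t)$ is a state with $\tau_v(t)\le\tau_u(s)\le\theta_u\le\theta_v$. In both cases $t\le y_v$. Letting $s$ tend to $y_u$ gives $f_e(y_u)\le y_v$. □

### 3.2 Choosing the Stopping Times

We build the schedule from one greedy routine.

**Procedure 2** (*The Sweep*). The input is a timetable, a set of $r$ vertices, and levels $\lambda(1)\ge\dots\ge\lambda(r)$. The output is an ordering $v_1,\dots,v_r$ of the vertices and times $t_0\le t_1\le\dots\le t_r$.

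Step 1. [Start the clock.] Let $t_0=-\infty$.

Step 2. [Take the first arrival.] For $p=1,\dots,r$, let $v_p$ minimize $T_v(\lambda(p))$ among the vertices not yet taken, with ties broken by a fixed rule. Let $t_p=\max\{t_{p-1},T_{v_p}(\lambda(p))\}$. □

**Lemma 6.** *The output of Procedure 2 satisfies the following.*

(a) *$t_p\ge T_{v_p}(\lambda(p))$ for $1\le p\le r$.*

(b) *If $0\le p<p'\le q\le r$ and $t_p<t_{p'}$, then $t_{p'}\le T_{v_q}(\lambda(p+1))$.*

*Proof.* Part (a) is clear. In (b), $t_{p'}=T_{v_s}(\lambda(s))$ for some $s$ with $p<s\le p'$. The vertex $v_q$ was still available at step $s$. Hence $t_{p'}\le T_{v_q}(\lambda(s))\le T_{v_q}(\lambda(p+1))$. □

If the level dropped at every step, stopping $v_p$ at time $t_p$ would make all pairs safe. That takes $N$ levels, and we have far fewer. We therefore let the level drop slowly over the whole order, and by one per step only inside blocks.

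**Procedure 3** (*The Sawtooth*). The input is a timetable of height $h=2g+1$ on the $N$ vertices, where $g=2^J$ and $J\ge1$ is an integer. Put $K=\lceil N/g\rceil$. The output is a random schedule.

Step 1. [Sweep slowly.] Apply Procedure 2 to all vertices, with the levels $\lambda(p)=g-\lfloor(p-1)/K\rfloor$. Call the result $v_1,\dots,v_N$ and $t_0,\dots,t_N$.

Step 2. [Cut into blocks.] Choose $b$ uniformly from $\{2,4,\dots,2^J\}$, and then a uniformly random residue class modulo $b$. Cut the sequence $1,\dots,N$ after each position in that class.

Step 3. [Sweep each block.] For each block $\{\alpha+1,\dots,\beta\}$, apply Procedure 2 to $v_{\alpha+1},\dots,v_\beta$, with the levels $\mu(i)=\lambda(\alpha+1)+b+1-i$. Call the resulting vertices $w_i$ and the times $s_i$. Put

$$\theta_{w_i}=\operatorname{med}(t_\alpha,\,s_i,\,t_\beta).\qquad\square$$

**Lemma 7.** *Procedure 3 returns a schedule in which each ordered pair is unsafe with probability at most $(2\log K+7)/J$.*

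*Proof.* The levels satisfy $1\le\lambda(p)\le g$ and $\lambda(\alpha+1)<\mu(i)\le2g$. Let $v=v_p=w_i$ lie in the block $\{\alpha+1,\dots,\beta\}$. Lemma 6, applied to the sweep of this block, gives

$$\theta_v<t_\beta\ \Longrightarrow\ \theta_v\ge s_i\ge T_v(\mu(i))\ge T_v(\lambda(\alpha+1)+1), \tag{6}$$

$$\theta_v>t_\alpha\ \Longrightarrow\ \theta_v\le s_i\le T_v(\lambda(\alpha+1)+b). \tag{7}$$

If $\theta_v=t_\beta$, then $\theta_v\ge t_p\ge T_v(\lambda(p))$. Together with (6) this shows that in every case

$$\theta_v\ge T_v(\lambda(p)). \tag{8}$$

If $\theta_v=t_\alpha$, then $\alpha\ge1$, and $\theta_v\le T_v(\lambda(1))$ by Lemma 6(b). With (7) and (8) we get $T_v(1)\le\theta_v\le T_v(h-1)$, so the output is a schedule.

Now fix $u=v_q$ and $v=v_p$. The positions $p$ and $q$ do not depend on the random choices. The pair $(u,v)$ is safe if $\theta_u\le\theta_v$, so assume $\theta_u>\theta_v$.

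Suppose first that the two vertices share a block, with $v=w_i$ and $u=w_j$. Then $s_i<s_j$, so $i<j$. We also have $\theta_v<t_\beta$ and $\theta_u>t_\alpha$. By (6), $\theta_v\ge T_v(\mu(i))$. By (7) and Lemma 6(b), $\theta_u\le s_j\le T_u(\mu(i+1))$. The pair is safe.

Suppose next that $v$ lies in the block $\{\alpha+1,\dots,\beta\}$ and $u$ in a different block $\{\alpha'+1,\dots,\beta'\}$. Stopping times never decrease from one block to the next, so $p\le\beta\le\alpha'<q$. We show that the pair is safe provided that

$$\beta\ge p+K\qquad\text{and}\qquad q-p\ge4Kb. \tag{9}$$

There are three cases.

(a) $\theta_u>t_{\alpha'}$. By (7), $\theta_u\le T_u(\lambda(\alpha'+1)+b)$. We have $\alpha'+1>q-b\ge p+K(b+1)$, and $\lambda$ drops by one every $K$ positions. Hence $\lambda(\alpha'+1)+b<\lambda(p)$, and the pair is safe by (8).

(b) $\theta_u=t_{\alpha'}$ and $\theta_v=t_\beta$. Then $t_\beta<t_{\alpha'}$, so Lemma 6(b) gives $\theta_u\le T_u(\lambda(\beta+1))$. Since $\lambda(\beta+1)<\lambda(p)$, the pair is safe by (8).

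(c) $\theta_u=t_{\alpha'}$ and $\theta_v<t_\beta$. Then $t_\alpha\le\theta_v<t_{\alpha'}$, so Lemma 6(b) gives $\theta_u\le T_u(\lambda(\alpha+1))$. The pair is safe by (6).

An unsafe pair therefore has $d=q-p>0$, is separated by a cut, and fails (9). So one of two events occurs.

The first is that a cut follows one of the positions $p,\dots,p+K-1$. Given $b$, this has probability at most $\min\{1,K/b\}$. These bounds sum to at most $\log K+2$ over all values of $b$.

The second is that $d<4Kb$ and a cut follows one of the positions $p,\dots,q-1$. Given $b$, this has probability zero if $b\le d/(4K)$, and at most $\min\{1,d/b\}$ otherwise. At most $\log K+3$ powers of two lie in $(d/(4K),d]$, and the larger ones contribute at most $2$ in total.

The two sums add up to at most $2\log K+7$, and each value of $b$ has probability $1/J$. □

## 4 BOUNDS

We now combine the preceding chapters to prove Theorem 1. The second section shows that its bound is nearly optimal and that its hypotheses are needed.

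### 4.1 The Upper Bound

*Proof of Theorem 1.* Put $\Lambda=(n/k)\log n$, so that (1) equals $40\log\Lambda/\log n$. A proper point exists because $k\ge1$, so we may assume that $40\log\Lambda<\log n$. Then $\log n>40\log\log n$, which for $n\ge4$ forces $\log n>256$. Hence $\log\Lambda>8$. Also $k>n^{39/40}$, so $\ell\ge k/4$.

Let $Q=\lceil\log^2n\rceil\le2\log^2n$, and let $g=2^J$ be the largest power of two not exceeding $\ell^2/(48nQ)$. Then $g\ge n/(3072\Lambda^2)$. It follows that

$$J\ge\log n-2\log\Lambda-12\ge0.9\log n,\qquad K=\lceil2n/g\rceil\le2^{13}\Lambda^2 .$$

With $h=2g+1$ and $H=2Qh$ we have $4NH\le48nQg\le\ell^2$, so Procedure 1 applies.

Run Procedure 1, take the timetable of Lemma 5, and run Procedure 3 on it. Lemma 5 turns the schedule into a vector $y$ with $low\le c^0\le y\le c^h\le high$. An arc can be violated by $y$ only if it was discarded or its ends form an unsafe pair. By Lemmas 4 and 7 this has probability at most

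$$\frac{1+\ln N}{Q}+\frac{2\log K+7}{J}\le\frac1{\log n}+\frac{4\log\Lambda+33}{0.9\log n}\le\frac{11\log\Lambda}{\log n}.$$

Lemma 1 turns $y$ into a proper point. Each two-variable inequality has two arcs, so it is violated with probability at most $22\log\Lambda/\log n$. The statement about weights follows by taking expectations. □

*Proof of Corollary 1.* Let $k$ be the least integer greater than $n^{1-\varepsilon/40}\log n$. If $k\ge n$, take $S$ itself. Otherwise (1) is less than $\varepsilon$, so $S$ cannot be $k$-satisfiable. □

*Proof of Corollary 2.* Arcs from a vertex to itself have nonnegative length and can be ignored. For every other arc, say from $u$ to $v$ with length $\gamma$, write $x_v-x_u\le\gamma$. A set of such inequalities is satisfiable exactly when its arcs contain no negative cycle. The system is thus $k$-satisfiable. Delete the arcs violated by the point that Theorem 1 gives for unit weights. □

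### 4.2 Lower Bounds

The first example is a weighted version of the graphs that resist depth reduction [EGS, Sc]. Its weights follow the distribution of arc spans in [ABH], and its analysis adapts the binary search test for sortedness in [EKKRV]. We include it only to show that Theorem 1 is sharp.

**Theorem 3.** *For $n\ge2$ and $1\le k\le n$ there is a weighted $k$-satisfiable LI(2) system in $n$ variables in which every proper point violates at least a fraction $\log(n/k)/(2\log n)$ of the weight.*

*Proof.* Take the bounds $1\le x_i\le k$ with weight zero. For $i<j$ take $x_j\ge x_i+1$ with weight $1/(j-i)$. The system is $k$-satisfiable, and its total weight is $\sum_{d<n}(n-d)/d\le n\ln n$.

Fix a proper point. Call a pair *bad* if its inequality is violated, and let $W_i$ be the weight of the bad pairs containing $i$. Give the indices independent uniform priorities in $[0,1]$. Call $j\ne i$ an *ancestor* of $i$ if $j$ has the least priority among the indices from $i$ to $j$ inclusive. Call $i$ *clean* if it forms a bad pair with none of its ancestors.

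If $i<i'$ are clean, the index of least priority in $[i,i']$ is equal to, or an ancestor of, each of them. It follows that $x_{i'}\ge x_i+1$. So at most $k$ indices are clean.

The index $j$ is an ancestor of $i$ with probability $1/(|i-j|+1)$. On one side of $i$ these events are independent, since they are the record events of a random sequence. Consider the two events that $i$ has no bad ancestor on the left and that it has none on the right. Given the priority of $i$ they are independent, and both conditional probabilities are nonincreasing in that priority. By Chebyshev's association inequality they are positively correlated. Therefore

$$\Pr[i\text{ is clean}]\ge\prod_{j:\ \{i,j\}\text{ bad}}\frac{|i-j|}{|i-j|+1}\ge e^{-W_i}.$$

By convexity, $k\ge\sum_ie^{-W_i}\ge n\exp(-\frac1n\sum_iW_i)$. The violated weight is $\frac12\sum_iW_i\ge\frac n2\ln(n/k)$. □

The next theorem concerns two neighbouring classes of systems. Part (a) is the usual argument for sparse random equations, carried out over the reals; compare [BOT].

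**Theorem 4.** *Let $n\ge50$.*

(a) *There is an $\lfloor n/50\rfloor$-satisfiable LI(3) system in $n$ variables in which every point violates at least a quarter of the inequalities.*

(b) *There is an $\lfloor n/2\rfloor$-satisfiable system of constraints $x_v\ge f_{uv}(x_u)$ in $n$ variables, with each $f_{uv}$ continuous, increasing and piecewise linear, in which every point violates at least a quarter of the constraints.*

*Proof.* (a) Choose $2n$ triples of distinct variables independently and uniformly. The probability that some nonempty set of $s\le n/50$ variables contains $s$ of the triples is at most

$$\sum_{1\le s\le n/50}\binom ns\binom{2n}s\Big(\frac sn\Big)^{3s}\le\sum_{s\ge1}\Big(\frac{2e^2}{50}\Big)^s<1.$$

Fix a choice for which this does not happen, and put a linear equation with generic coefficients on each triple. By Hall's theorem, the triples inside any set of at most $n/50$ variables have distinct representatives. Their coefficient rows are therefore linearly independent, and their equations are solvable.

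Any $n+1$ coefficient rows are linearly dependent. For generic right-hand sides, then, no $n+1$ of the equations hold together. Write each equation as two inequalities. Every point violates at least $n$ of these $4n$ inequalities.

(b) Let $k=\lfloor n/2\rfloor$, and list the sets of $k$ variables as $X_1,X_2,\dots$. For each ordered pair $u\ne v$ put

$$A_{uv}=\{\,t:u,v\in X_t\,\},\qquad f_{uv}(t)=t+\tfrac12\operatorname{dist}(t,A_{uv}).$$

Giving all variables in $X_t$ the value $t$ satisfies the constraints on $X_t$. On the other hand, both constraints on a pair hold only if $x_u=x_v\in A_{uv}$. At any point each variable lies in at most $k-1$ such pairs. So at least half of the pairs carry a violated constraint. □

## 5 CONCLUSIONS

For $k\le n/\log n$, the largest fraction of weight that a $k$-satisfiable LI(2) system can force a proper point to violate is $\Theta(\log(n/k)/\log n)$. Acyclic systems of inequalities $x_j\ge x_i+1$ with bounded variables already attain this order. Loops and arbitrary coefficients thus cost only a constant factor. Linearity is what lets each loop be replaced by one bound on one variable, and Theorem 4(b) shows that monotonicity alone is not enough.

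Two questions remain. We do not know whether the $\log\log n$ term can be removed from Theorem 1; it matters only when $k>n/\log n$. Also, Lemma 3 rests on a fixed point theorem, so our proof gives no polynomial time algorithm. It would be interesting to find one that returns either an unsatisfiable subsystem on $k$ variables or a point that meets the bound (1).

## REFERENCES

[ABH] Alwen, J., J. Blocki, and B. Harsha, "Practical graphs for optimal side-channel resistant memory-hard functions," *Proc. ACM CCS* (2017).

[AS] Aspvall, B., and Y. Shiloach, "A polynomial time algorithm for solving systems of linear inequalities with two variables per inequality," Report STAN-CS-79-703, Stanford University (1979).

[BOT] Bogdanov, A., K. Obata, and L. Trevisan, "A lower bound for testing 3-colorability in bounded-degree graphs," *Proc. 43rd FOCS* (2002).

[BS] Blais, E., and C. Seth, "New graph and hypergraph container lemmas with applications in property testing," arXiv:2403.18777 (2024).

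[C] Cohen, E., "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. System Sci.* 55 (1997).

[CKR] Călinescu, G., H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *Proc. 12th SODA* (2001).

[CS] Chvátal, V., and E. Szemerédi, "Short cycles in directed graphs," *J. Combin. Theory Ser. B* 35 (1983).

[EGS] Erdős, P., R. L. Graham, and E. Szemerédi, "On sparse graphs with dense long paths," *Comput. Math. Appl.* 1 (1975).

[EKKRV] Ergün, F., S. Kannan, S. R. Kumar, R. Rubinfeld, and M. Viswanathan, "Spot-checkers," *J. Comput. System Sci.* 60 (2000).

[ERW] Edelsbrunner, H., G. Rote, and E. Welzl, "Testing the necklace condition for shortest tours and optimal factors in the plane," *Theoret. Comput. Sci.* 66 (1989).

[ES] Epstein, R., and S. Silwal, "Property testing of LP-type problems," arXiv:1911.08320 (2019).

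[G] Gershuni, E., "Closed-walk criteria for equations and inequalities on graphs," arXiv:2612.11522 (2026).

[I] Ivanov, G., "No-dimensional results of combinatorial convexity. Dimension strikes back," arXiv:2602.20035 (2026).

[S] Shostak, R., "Deciding linear inequalities by computing loop residues," *J. ACM* 28 (1981).

[Sc] Schnitger, G., "On depth-reduction and grates," *Proc. 24th FOCS* (1983).

[V] Valiant, L. G., "Graph-theoretic arguments in low-level complexity," *Proc. 6th MFCS* (1977).

[Y] Yoshida, Y., "Bounded-width CSPs are testable with sublinear queries in the bounded-degree model," arXiv:2612.05371 (2026).
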